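# Truncated Q without the VC Dimension: Star Numbers and a Local-to-Global Law for the No Maximization Bias Probability

Claude

*Autonomous unpublished manuscript*

## Abstract

Jing et al. (2025) bound the **N**o **M**aximization **B**ias (**NMB**) probability, the chance that a learned Truncated Q selects the best action. Their bound deteriorates with the VC dimension and with the number of contexts. We remove both dependencies with a new training rule, **T**win-**P**ass **I**nference (**TPI**). For every function class, TPI selects the best action in all contexts simultaneously, and the number of labels it needs per context and action is logarithmic in a scale-sensitive star number. This number never exceeds the number of contexts, and it can be constant when the VC dimension is unbounded. The rate is optimal in the worst case, and under approximate realizability every class requires the logarithm of a star number. We also prove a local-to-global law. For any class with bounded χ² diameter, a small optimal failure probability on context sets of a fixed size extends to all sizes, at the same sample size and within a factor of three.

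## 1. Introduction

In **O**ffline **O**pponent **M**odeling (**OOM**), an agent learns from recorded games how to respond to opponents. Jing et al. (2025) improve such an agent by acting greedily on a *Truncated Q*, which predicts the return over the next $h$ steps. Its input includes a sample of opponent behavior, so the number $N$ of possible contexts is very large.

Their main theorem (their Thm. 3.1) bounds the probability that the greedy action is correct. Let $K$ be the number of self-agent actions, $U$ the action gap, $R=O(h)$ the range of the return, $S$ the VC dimension of the loss class, and $|\mathbb T|$ the dataset size. Table 1 shows how many labels per context and action the theorem requires for failure probability $\eta$.

*Table 1. Sufficient number of labels per context and action, up to absolute constants.*

| Result | Labels |
|---|---|
| Jing et al. (2025) | $R^4U^{-4}\big(S\ln(\lvert\mathbb T\rvert/S)+\ln(NK/\eta)\big)$ |
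| Sample averages and a union bound (classical) | $R^2U^{-2}\ln(NK/\eta)$ |
| Thm. 3.1 below, where $\mathfrak s\le N$ | $R^2U^{-2}\ln(\mathfrak sK/\eta)$ |

Passing from $h^4$ to $h^2$ takes only Hoeffding's inequality, and we do not claim that step. Our goal is to go below $\ln N$ for a general class. There are two obstacles. First, estimating all values accurately can itself cost $\ln N$ labels, so the best actions must be found without learning the values. Second, if some contexts are used to infer the actions at others, their own data is no longer fresh and their own actions remain unknown.

TPI addresses both. It labels contexts by the votes of small random blocks of other contexts. It then repeats the process on the same data with new randomness. We show that the two passes are unlikely to put any context in a block twice, however large $N$ is.

This gives an explicit NMB bound (Thm. 3.1) and converses (Prop. 3.2). We then show that any rule that succeeds on small sets can drive TPI. The consequence is a local-to-global law for the optimal failure probability (Thm. 3.3), which implies that the optimal label count either grows like $\ln N$ or stays bounded (Cor. 3.4).

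## 2. Preliminaries

We use the regression model from the proof of Jing et al. A *context* is a triple $x=(o^1,a^{-1},D)\in\mathcal X$, consisting of a self-agent observation, an opponent action and in-context data. A *cell* is a pair $(x,a)$, where $a$ is one of $K\ge2$ self-agent actions. The dataset covers a finite set $X\subseteq\mathcal X$. Jing et al. take $X=\mathcal X$. The assumptions are as follows.

1. **Labels.** Every covered cell has at least $l=l_{\min}$ truncated returns. They lie in $[0,R]$ after a shift and have mean $Q^*(x,a)=\mathbb E G_h$. All labels are independent given the inputs. This holds when each trajectory supplies one sample, as in their Eq. (10).
2. **Realizability.** $Q^*$ belongs to a known class $\mathcal Q$ of $[0,R]$-valued functions.
3. **Gap.** At every context, the greedy action $\pi_{Q^*}(x)$ beats every other action by at least $U>0$.

We discard the members of $\mathcal Q$ that violate the gap condition and write $\pi^*=\pi_{Q^*}$. We keep $l$ labels per cell and round each label $G$ to $R$ with probability $G/R$, and to $0$ otherwise. The data $Z_x$ at context $x$ then has a law $P_{Q^*,x}$ determined by $Q^*$. Let $\hat Q$ denote the cell averages.

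The optimal failure probability on sets of at most $n$ contexts is
$$\eta_l(n)=\sup_{|X|\le n}\ \min_{\hat\pi}\ \sup_{Q^*\in\mathcal Q}P\big(\hat\pi(x)\ne\pi^*(x)\text{ for some }x\in X\big),\qquad \eta_l(\infty)=\sup_n\eta_l(n).$$
The minimum is over randomized rules. Rounding does not change it, since $\{0,R\}$-valued labels are already allowed.

Given $\hat\pi$, the trained network $\breve Q_h$ is any member of $\mathcal Q$ with greedy policy $\hat\pi$ on $X$, or an arbitrary member if there is none. Simultaneous success therefore gives a lower bound on the NMB probability $f(h)=P(\arg\max_a\breve Q_h(x,a)=\pi^*(x))$ at every covered $x$.

**Star number.** A *$\rho$-star* of size $s$ consists of distinct contexts $x_1,\dots,x_s$ and functions $Q_0,\dots,Q_s\in\mathcal Q$ such that, for every $i\ge1$,
$$\pi_{Q_i}(x_i)\ne\pi_{Q_0}(x_i),\qquad \max_a|Q_i(x_j,a)-Q_0(x_j,a)|\le\rho\quad\text{for all } j\ne i.$$
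Let $\mathfrak s_\rho$ be the supremum of the sizes of $\rho$-stars. This adapts the star numbers of Hanneke & Yang (2015) and Foster et al. (2020).

Two functions with gap $U$ and different greedy actions at $x$ differ by at least $U$ on some cell of $x$. For $\rho<U$, the greedy policy of $Q_i$ therefore agrees with that of $Q_0$ at every $x_j$ with $j\ne i$. So $\mathfrak s_\rho$ is at most the ordinary star number of the greedy policies. In particular, it is at most $|\mathcal X|$, the number of greedy policies, and the sup-norm $U$-packing number of $\mathcal Q$.

**χ² diameter.** The converses and the local-to-global law use
$$\kappa=\sup_{x,\,Q,Q'\in\mathcal Q}\ \sum_a\frac{(Q'(x,a)-Q(x,a))^2}{Q(x,a)\,(R-Q(x,a))},$$
with $0/0=0$. Each summand is a χ² divergence between Bernoulli laws, so
$$1+\chi^2(P_{Q',x}\,\|\,P_{Q,x})\le e^{\kappa l}.\tag{1}$$
If all values lie in $[R/4,3R/4]$ and $\mathcal Q$ has sup-norm diameter $B$, then $\kappa\le6KB^2/R^2$.

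Related work is discussed in Sec. A.

## 3. Methodology

TPI combines a predictor that may abstain (Sec. 3.1) with a procedure that extends it to all contexts (Sec. 3.2). The guarantees are in Sec. 3.3.

### 3.1. Abstaining Predictors

An *$m$-predictor* $\psi$ receives a block $W$ of $m$ contexts, the data on $W$, and a context $x\notin W$. It returns an action $\psi(W,x)$ or abstains. For every $Q^*\in\mathcal Q$ we require:

- **(P1)** For every $W$ and $x$, it returns a wrong action with probability at most $1/16$.
- **(P2)** For every set $I$ of $m+1$ contexts and $x$ uniform in $I$, $\psi(I\setminus\{x\},x)=\pi^*(x)$ with probability at least $15/16$.

Our explicit choice is the *version-space predictor*. It forms
$$V(W)=\{Q\in\mathcal Q:\ |Q-\hat Q|\le\rho/2\text{ on all cells of }W\}$$
and returns $a$ if $V(W)$ is nonempty and all its members have greedy action $a$ at $x$. Otherwise it abstains.

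### 3.2. Twin-Pass Inference

TPI also takes a *local rule*, which labels any set of at most $M$ contexts from the data on that set. The simplest one is the *tabular rule* $\arg\max_a\hat Q(x,a)$.

**Algorithm 1** (TPI). Run steps 1–3 twice, on the same data and with independent randomness.

1. Set $J\leftarrow X$.
2. While $|J|>M$, perform a round at level $t=\lfloor\log_2|J|\rfloor$:
   - Draw $2t$ disjoint blocks of size $m$ uniformly from $J$. Call their members *witnesses*.
   - For each other $x\in J$, assign action $a$ to $x$ if more than $t$ blocks predict $a$.
   - Remove the witnesses and the assigned contexts from $J$.
3. Label the remaining set $J$ with the local rule.

Output the first pass's action wherever it assigned one, and the second pass's action elsewhere. A context that was a witness in both passes gets an arbitrary action.

### 3.3. The Rationale behind TPI

**Theorem 3.1.** *For every class $\mathcal Q$, covered set $X$ and $\rho>0$, TPI with the version-space predictor, the tabular local rule and suitable $m,M$ satisfies*
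$$f(h)\ \ge\ P(\hat\pi=\pi^*\text{ on }X)\ \ge\ 1-2^{13}K\,\mathfrak s_\rho\exp\Big(-\frac{l\,\min\{2\rho^2,U^2\}}{4R^2}\Big).$$
*In particular, $l\ge4(R/U)^2\ln(2^{13}K\mathfrak s_{3U/4}/\eta)$ suffices for failure probability $\eta$.*

The proof is in Sec. B.2. None of $S$, $N$ and $|\mathbb T|$ appears. More opponents or longer in-context data affect the prefactor only if they create larger stars.

The next result shows that stars are a real obstruction. It also relaxes realizability. Let $\mathcal Q^\epsilon$ be the class of all $[0,R]$-valued functions with gap $U$ that lie within sup-norm distance $\epsilon$ of a member of $\mathcal Q$.

**Proposition 3.2.** *(a) For all $s\ge1$, $K\ge2$ and $U\le R/2$, some class has $\mathfrak s_\rho=s$ for every $\rho$, and*
$$\eta_l(\infty)\ge\tfrac14\min\{1,\,(K-1)s\,e^{-11lU^2/R^2}\}.$$

*(b) For every class $\mathcal Q$ with $\kappa<\infty$ and every $0<\epsilon\le U/2$, the optimal failure probability $\eta^\epsilon_l(\infty)$ of $\mathcal Q^\epsilon$ satisfies*
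$$\tfrac14\min\{1,\,\mathfrak s_\epsilon e^{-\kappa l}\}\ \le\ \eta_l^\epsilon(\infty)\ \le\ 2^{13}K\,\mathfrak s_{3\epsilon}\,e^{-l\epsilon^2/(2R^2)}.$$
*Here $\kappa$ and the star numbers are those of $\mathcal Q$.*

The proof is in Sec. B.3. By (a), the last row of Table 1 is optimal in all its parameters up to an absolute constant, for $\eta\le1/16$. In (b), fix $K,B,\epsilon$ and take values in $[R/4,3R/4]$. Both sides then give $l$ of order $h^2\ln(\mathfrak s/\eta)$, with the star number taken at scales $\epsilon$ and $3\epsilon$ respectively.

An exactly realizable class may have useful structure that sup-norm stars do not record. The next theorem applies whatever that structure is.

**Theorem 3.3.** *Let $\mathcal Q$ be any class with $\kappa<\infty$, and put $M_l=\exp(66+14\kappa l)$. If $\eta_l(M_l)\le1/128$, then*
$$\eta_l(M_l)\ \le\ \eta_l(\infty)\ \le\ 3\,\eta_l(M_l).$$

Both sides use the same number of labels, and no capacity measure of $\mathcal Q$ appears. To state the consequence for sample complexity, let $L(n,\eta)$ be the least $l$ with $\eta_l(n)\le\eta$.

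**Corollary 3.4.** *There are absolute constants $c,C>0$ with the following property. Every class with $\kappa<\infty$ and at least two greedy policies has a number $n_\star\in\mathbb N\cup\{\infty\}$ such that, for all $n\in\mathbb N$ and $\eta\le1/128$,*
$$\frac c\kappa\,\ln\frac{\min\{n,n_\star\}}\eta\ \le\ L(n,\eta)\ \le\ C\,\frac{R^2}{U^2}\,\ln\frac{K\min\{n,n_\star\}}\eta.$$

For a fixed class and a fixed $\eta$, the optimal label count is thus either bounded or $\Theta(\ln n)$. Intermediate rates such as $\ln\ln n$ or $\sqrt{\ln n}$ cannot occur. Thm. 3.3 and Cor. 3.4 are proved in Sec. B.4.

## 4. Examples

We report no experiments. The following questions are answered by proofs.

**Question 1.** *Can Thm. 3.1 beat the earlier bounds by an unbounded factor?*

Yes. Take $K=2$, $R\ge16U$ and any tournament on $\mathcal X=\{1,\dots,N\}$. Let $\mathcal Q$ consist of the functions with $Q(x,1)=R/2$ and $Q(x,2)=R/2+d(x)$, where for some *index* $i$,
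$$d(i)=U,\qquad d(x)\in[-2U,-U]\ \text{ if }x\to i,\qquad d(x)\in[-4U,-3U]\ \text{ if }i\to x.$$

We claim that $\mathfrak s_\rho\le3$ for $\rho<U$. A star of size four has three contexts other than the index of $Q_0$. At two of them, say $x_j$ and $x_k$, $Q_0$ uses the same interval. The functions $Q_j$ and $Q_k$ must have indices $x_j$ and $x_k$. The intervals are $U$ apart, so $Q_j$ at $x_k$ and $Q_k$ at $x_j$ also use that interval. This contradicts the antisymmetry of the tournament.

TPI therefore needs $O(R^2U^{-2}\ln(2/\eta))$ labels for every $N$. The other approaches do not achieve this.

- Fixing the index gives a cube of dimension $N-1$ and side $U$. Hence $S\ge N-1$, and the bound of Jing et al. requires $l=\Omega(N)$.
- Estimating all values with error below $U/2$ requires $l=\Omega(R^2U^{-2}\ln N)$. This is Lemma B.2 for a vertex of the cube and its neighbors.
- A guarantee that uses only the gap and the class of greedy policies requires the same order. It must cover the two-level functions of Sec. B.3 with these policies. On $\{1,\dots,N-1\}$, Lemma B.2 applies to those functions with $N-1$ alternatives.

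**Question 2.** *Would least squares give the same guarantee?*

No. Let $U\le R/2$ and $Q^*(x,\cdot)=(R/2,\,R/2-U)$ on $\{1,\dots,N\}$, with labels in $\{0,R\}$. Let $\mathcal Q$ contain $Q^*$ and all functions with $Q(1,\cdot)=(R/2,\,R/2+U)$ and $Q(x,\cdot)=(v_x,\,R/2-U)$ for $x\ge2$, where $v_x\in[R/2,R]$. Then $\mathfrak s_\rho=1$.

Relative to $Q^*$, the best competitor adds at most $lR^2$ to the squared loss at context 1. It saves $l\sum_{x\ge2}(\hat Q(x,1)-R/2)_+^2$ elsewhere, and this sum diverges as $N\to\infty$. For every fixed $l$, least squares is therefore wrong at context 1 with probability tending to one.

**Question 3.** *Must every cell be observed?*

No. Thm. 3.1 also holds when the cell counts are independent Poisson variables with means at least $8l$ (see the end of Sec. B.2). If the means equal $8l$ and $N\gg e^{8l}$, some cell is empty with high probability. The theorem of Jing et al. then gives no guarantee.

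## 5. Discussion

**Summary.** The VC dimension and the number of contexts can both be removed from the NMB bound. A scale-sensitive star number gives an explicit replacement. More generally, a small optimal failure probability is determined within a factor of three by context sets of size $\exp(O(1+\kappa l))$.

**Limitations and future work.** TPI uses knowledge of $U$ and of a bound on the star number, and it solves feasibility problems over $\mathcal Q$ that may be hard. The constants are large. For very expressive networks $\mathfrak s_\rho$ can equal $N$, and Thm. 3.1 then has the classical order. The converses concern simultaneous correctness on a worst-case covered set. The two sides of Prop. 3.2(b) and Cor. 3.4 differ by factors that depend on $K$ and $\kappa$. Overlapping return windows from one trajectory are dependent, and we do not treat them.

## References

- Bechhofer, R. A single-sample multiple decision procedure for ranking means of normal populations with known variances. *Ann. Math. Statist.*, 1954.
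- Butucea, C., Ndaoud, M., Stepanova, N., and Tsybakov, A. Variable selection with Hamming loss. *Ann. Statist.*, 2018.
- Dimitrakakis, C. and Lagoudakis, M. Algorithms and bounds for rollout sampling approximate policy iteration. arXiv:0805.2015, 2008.
- Even-Dar, E., Mannor, S., and Mansour, Y. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 2006.
- Foster, D., Rakhlin, A., Simchi-Levi, D., and Xu, Y. Instance-dependent complexity of contextual bandits and reinforcement learning: A disagreement-based perspective. arXiv:2010.03104, 2020.
- Hanneke, S. Refined error bounds for several learning algorithms. *JMLR*, 2016.
- Hanneke, S. and Yang, L. Minimax analysis of active learning. *JMLR*, 2015.
- Hopkins, M., Kane, D., Lovett, S., and Mahajan, G. Noise-tolerant, reliable active classification with comparison queries. arXiv:2001.05497, 2020.
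- Jing, Y., Li, K., Liu, B., Zhang, Z., Fu, H., Fu, Q., Xing, J., and Cheng, J. Offline opponent modeling with Truncated Q-driven instant policy refinement. *ICML*, 2025.
- Kane, D., Lovett, S., Moran, S., and Zhang, J. Active classification with comparison queries. *FOCS*, 2017.
- Liu, H., Snyder, B., and Wei, C.-Y. On the complexity of offline reinforcement learning with Q\*-approximation and partial coverage. arXiv:2602.12107, 2026.
- Mossel, E. Gaussian bounds for noise correlation of functions. *GAFA*, 2010.
- O'Donnell, R. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
- Rivest, R. and Sloan, R. Learning complicated concepts reliably and usefully. *AAAI*, 1988.
- Shen, H., Hong, L. J., and Zhang, X. Ranking and selection with covariates. *Winter Simulation Conference*, 2017.
- Wang, X., Cui, Q., and Du, S. On gap-dependent bounds for offline reinforcement learning. arXiv:2206.00177, 2022.
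- Zhivotovskiy, N. and Hanneke, S. Localization of VC classes: Beyond local Rademacher complexities. arXiv:1606.00922, 2016.

## A. Related Work

**Selecting the Best Action.** The gap condition goes back to Bechhofer (1954). The second row of Table 1 is the usual uniform-sampling argument (Even-Dar et al., 2006); see Dimitrakakis & Lagoudakis (2008) for rollouts. Shen et al. (2017) study selection under a linear model, and Butucea et al. (2018) find sharp recovery thresholds for sparse supports. These results treat particular model families, while ours allow arbitrary real-valued classes.

**Offline RL.** Gap-dependent guarantees are known for tabular models (Wang et al., 2022) and with function approximation (Liu et al., 2026). They concern optimal control. Here, as in Jing et al. (2025), the target is the greedy action for a fixed truncated return.

**Star Numbers.** Hanneke & Yang (2015) introduced the star number. Zhivotovskiy & Hanneke (2016) relate it to local entropy, and Foster et al. (2020) define policy and value versions for regret analysis. The leave-one-out count in our proof of Thm. 3.1 is the analogue of the bound $\mathfrak s/(m+1)$ of Hanneke (2016). Our contribution concerns classes such as the one in Question 1, where the values reveal the policy but cannot themselves be learned.

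**Reliable Learning.** Learning with abstention is due to Rivest & Sloan (1988). The loop that samples, infers and removes points comes from Kane et al. (2017), and Hopkins et al. (2020) extend it to persistent noise using comparison queries. The influence estimate in Lemma B.3 is standard (Mossel, 2010; O'Donnell, 2014). To our knowledge, the two-pass argument and the local-to-global law are new.

## B. Detailed Theoretical Analysis

### B.1. Explanations of Notations

| Notation | Description |
|---|---|
| $l,\ R,\ U,\ K$ | Labels per cell, label range, action gap, number of actions. |
| $Z=(Z_x)_{x\in X}$ | The data, independent across contexts. |
| $\mathfrak s_\rho,\ \kappa$ | Star number and χ² diameter. |
| $m,\ M$ | Block size, and the size at which a pass calls the local rule. |
| $\eta_{\rm loc}$ | A bound on the local rule's failure probability on sets of size at most $M$. |
| $\eta_l(n),\ L(n,\eta)$ | Optimal failure probability and optimal label count. |

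We use two consequences of Hoeffding's inequality:
$$P\big(|\hat Q(x,a)-Q^*(x,a)|>\rho/2\big)\le2e^{-l\rho^2/(2R^2)},\qquad P(\text{tabular rule errs at }x)\le Ke^{-lU^2/R^2}.\tag{2}$$
The second applies the inequality to the $2l$ labels of the best action and one competitor, followed by a union bound.

### B.2. Proof of Thm. 3.1

We first analyze TPI for a general predictor.

**Lemma B.1.** *Let $\psi$ be an $m$-predictor, and let $M=2^b\ge(2^{13}m^2)^2$ with $b$ an integer. On every finite $X$, TPI fails with probability at most $2\eta_{\rm loc}+2^{13}m^2/\sqrt M$.*

*Proof.* Every round has level $t\ge b\ge26$, and $m\le2^{t/4}$. Hence $2tm\le2^t\le|J|$, and the blocks can be drawn. Each round removes its witnesses, so a pass terminates.

Consider one pass. Its *history* consists of its random choices and the data of its witnesses so far. The history determines $J$, and the pass has read no data on $J$. Conditional on the history, the variables $Z_x$ for $x\in J$ are therefore independent and have their original laws.

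*Step 1: each level has few rounds.* Condition on the history at the start of a round. Let $x$ be uniform in $J$, independent of the blocks and the data. For any one block $W$, given $x\notin W$ and given the set $W\cup\{x\}$, the point $x$ is uniform in that set. By (P2), the probability that $x\notin W$ and $W$ fails to predict $\pi^*(x)$ is at most $1/16$.

The context $x$ stays in $J$ only if this happens for at least half of the blocks. By Markov's inequality, that has probability at most $1/8$. The new set $J'$ thus satisfies $\mathbb E|J'|\le|J|/8$, so $|J'|<|J|/2$ with probability at least $3/4$. In that case the level drops.

Let $r_t$ be the number of rounds at level $t$. We have shown that $P(r_t>j)\le4^{-j}$ for integers $j\ge0$. Therefore
$$\mathbb Er_t\le4/3,\qquad \mathbb Er_t^2\le20/9<9/4.\tag{3}$$

*Step 2: assigned actions are correct.* Condition on the history and on the blocks of a round at level $t$. For a fixed non-witness $x$, the $2t$ predictions are independent. By (P1), $x$ is assigned a wrong action with probability at most $\binom{2t}t16^{-t}\le4^{-t}$.

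Since $|J|<2^{t+1}$, the round makes an error with conditional probability at most $2^{1-t}$. By (3), some round of the pass makes an error with probability at most
$$\sum_{t\ge b}\frac43\,2^{1-t}=\frac{16}{3M}.$$
The final set $J$ is unread, so the local rule fails on it with probability at most $\eta_{\rm loc}$. Outside these events, the pass labels every non-witness correctly.

*Step 3: the two passes share no witness.* Let $\mathcal W_1,\mathcal W_2$ be their witness sets. Given all the data $Z$, these sets are independent and identically distributed. Put
$$q_t(x)=P(x\text{ is a witness at level }t\mid Z),\qquad \nu_t=\mathbb E[r_t\mid Z].$$
Given $Z$ and the earlier choices, a round at level $t$ selects $2tm$ witnesses and includes a given $x$ with probability at most $2tm\,2^{-t}$. Summing over rounds gives
$$q_t(x)\le2tm\,2^{-t}\nu_t,\qquad \sum_xq_t(x)=2tm\,\nu_t.$$
Jensen's inequality and (3) now yield $\mathbb E\sum_xq_t(x)^2\le(3tm)^22^{-t}$. By Minkowski's inequality,
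$$\big(\mathbb E|\mathcal W_1\cap\mathcal W_2|\big)^{1/2}=\Big(\mathbb E\sum_x\Big(\sum_{t\ge b}q_t(x)\Big)^2\Big)^{1/2}\le3m\sum_{t\ge b}t\,2^{-t/2}\le\frac{36\,mb}{\sqrt M}.$$

If the witness sets are disjoint, every context is labeled by at least one pass. The total failure probability is therefore at most
$$2\eta_{\rm loc}+\frac{32}{3M}+\frac{1296\,m^2b^2}M\le2\eta_{\rm loc}+\frac{2^{13}m^2}{\sqrt M},$$
where we used $b^2\le4.5\cdot2^{b/2}$ for integers $b\ge1$. ∎

*Proof of Thm. 3.1.* Put
$$s=\mathfrak s_\rho,\qquad\theta=\frac{l\min\{2\rho^2,U^2\}}{4R^2},\qquad\eta=2^{13}Kse^{-\theta}.$$
If $s=0$, all members of $\mathcal Q$ have the same greedy policy, and we output it directly. We may thus assume $s\ge1$ and $\eta<1$. Take $m=32s$. By (2), every block $W$ satisfies
$$P(Q^*\notin V(W))\le2mKe^{-\theta}=\eta/128.\tag{4}$$
When $Q^*\in V(W)$, the predictor cannot return a wrong action. This proves (P1).

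For (P2), fix $I$ with $|I|=m+1$. Call $x\in I$ *open* if some $Q\in\mathcal Q$ is within $\rho$ of $Q^*$ on all cells of $I\setminus\{x\}$ and has $\pi_Q(x)\ne\pi^*(x)$. The open contexts form a $\rho$-star with $Q_0=Q^*$, so there are at most $s$ of them.

Suppose $x$ is not open and $Q^*\in V(I\setminus\{x\})$. Every member of this version space is within $\rho$ of $Q^*$ on $I\setminus\{x\}$, so the predictor returns $\pi^*(x)$. The failure probability in (P2) is thus at most $s/(m+1)+1/128\le1/16$.

Let $M$ be the least power of two that is at least $(2^{14}m^2/\eta)^2$. Then $M<2^{49}s^4/\eta^2$, and (2) gives
$$\eta_{\rm loc}\le MKe^{-4\theta}\le\frac{\eta^2}{8K^3}\le\frac\eta{64}.\tag{5}$$
Lemma B.1 bounds the failure probability by $\eta/32+\eta/2\le\eta$. ∎

**Poisson counts.** In the setting of Question 3, keep at most $l$ labels per cell and pad short cells with zeros. By the Poisson lower-tail bound, a cell is short with probability at most $e^{-49l/16}$. This is at most $e^{-4\theta}$, since $\theta\le l/4$. The bounds (4) and (5) therefore at most double, which the proof allows. Lemma B.1 still applies because the data remains independent across contexts.

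### B.3. Proof of Prop. 3.2

We use a standard change of measure.

**Lemma B.2.** *Let $P_0,\dots,P_n$ be laws with $1+\chi^2(P_i\|P_0)\le\lambda$ for all $i$. Suppose there are disjoint events $E_0,\dots,E_n$ with $P_i(E_i)\ge1-\eta$ for all $i$. Then $\eta\ge\frac14\min\{1,n/\lambda\}$.*

*Proof.* Some $i\ge1$ has $P_0(E_i)\le\eta/n$. By Cauchy–Schwarz, $(1-\eta)^2\le P_i(E_i)^2\le\lambda\eta/n$. Hence either $\eta>1/2$ or $\eta\ge n/(4\lambda)$. ∎

Independent randomization does not change χ², so the lemma applies to the outputs of randomized rules.

*Proof of (a).* Take $s$ contexts. For every policy $\pi$, include the *two-level function* equal to $(R+U)/2$ at the cells $(x,\pi(x))$ and to $(R-U)/2$ elsewhere. This class has $\mathfrak s_\rho=s$ and
$$\kappa=\frac{8U^2}{R^2-U^2}\le\frac{11U^2}{R^2}.$$
Fix one policy and the $(K-1)s$ policies that differ from it at exactly one context. Apply (1) and Lemma B.2, with $E_i$ the event that the rule outputs the $i$th policy. ∎

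*Proof of (b).* Each member of $\mathcal Q^\epsilon$ has the same greedy policy as the member of $\mathcal Q$ that approximates it, because $\epsilon<U$. An $\epsilon$-star of $\mathcal Q^\epsilon$ therefore yields a $3\epsilon$-star of $\mathcal Q$ of the same size. Thm. 3.1 with $\rho=\epsilon$ gives the upper bound.

For the lower bound, take an $\epsilon$-star $Q_0,\dots,Q_s$ of $\mathcal Q$ on $X=\{x_1,\dots,x_s\}$. Let $Q_i'$ equal $Q_0$ on $X\setminus\{x_i\}$ and $Q_i$ elsewhere. It has gap $U$ and is within $\epsilon$ of $Q_i$, so $Q_i'\in\mathcal Q^\epsilon$.

On $X$, the functions $Q_0,Q_1',\dots,Q_s'$ have distinct greedy policies, and $Q_i'$ differs from $Q_0$ only at $x_i$. Apply (1) and Lemma B.2, then take the supremum over stars. ∎

### B.4. Proofs and Intuitive Analysis of Thm. 3.3 and Cor. 3.4

The main step converts an arbitrary recovery rule into a predictor. We use two standard facts.

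- By Cauchy–Schwarz, $|\mathbb E_{P'}v-\mathbb E_Pv|^2\le\chi^2(P'\|P)\operatorname{Var}_Pv$ for every function $v$.
- A function $u$ on a finite product probability space has an orthogonal Efron–Stein decomposition $u=\sum_Fu_F$. Here $u_F$ depends only on the coordinates in $F$ and has mean zero in each of them. Moreover, $\sum_x\mathbb E\operatorname{Var}_xu=\sum_F|F|\,\|u_F\|_2^2$, where $\operatorname{Var}_x$ is the variance in coordinate $x$ with the others fixed (O'Donnell, 2014, Ch. 8).

**Lemma B.3.** *Let $\lambda=e^{\kappa l}$ and $m=\lfloor2^{16}\lambda^3\rfloor$. If $\eta_l(m+1)\le1/128$, there is an $m$-predictor that uses $l$ labels per cell.*

*Proof.* Put $n=m+1$ and $\delta=\frac1{16}(n\lambda)^{-1/2}$. Then
$$n\delta^2\lambda=2^{-8},\qquad n\delta\ge16\lambda.\tag{6}$$

*Construction.* Fix a reference function $Q^\circ\in\mathcal Q$. For each set $I$ of $n$ contexts, fix a rule $\mathsf A$ whose failure probability on $I$ is at most $2^{-7}$. Form $\tilde Z$ from $Z=(Z_x)_{x\in I}$ by independently replacing each $Z_x$, with probability $\delta$, by a fresh draw from $P_{Q^\circ,x}$. Define
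$$p_{x,a}(z)=P\big(\mathsf A(\tilde Z)(x)=a\mid Z=z\big).$$
This function does not depend on $Q^*$. Given the block $I\setminus\{x\}$, the predictor returns $a$ if
$$\int p_{x,a}(Z_{I\setminus\{x\}},z_x)\,dP_{Q,x}(z_x)>\tfrac12\qquad\text{for every }Q\in\mathcal Q.$$
At most one action qualifies. If none does, the predictor abstains.

*Step 1: replacement keeps the rule accurate.* Fix $Q^*$. Let $P=\prod_xP_x$ and $\tilde P=\prod_x\tilde P_x$ be the laws of $Z$ and $\tilde Z$, so that $\tilde P_x=(1-\delta)P_x+\delta P_{Q^\circ,x}$. Put
$$\phi(z)=P(\mathsf A(z)\ne\pi^*\text{ on }I),\qquad u(z)=\mathbb E[\phi(\tilde Z)\mid Z=z],$$
where the first probability is over the randomness of $\mathsf A$. By (1) and (6),
$$\chi^2(\tilde P\|P)\le(1+\delta^2\lambda)^n-1\le2^{-7}.$$
Also $\operatorname{Var}_P\phi\le\mathbb E_P\phi\le2^{-7}$. The first fact gives
$$\mathbb E_Pu=\mathbb E_{\tilde P}\phi\le2^{-6}.\tag{7}$$

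*Step 2: replacement makes most contexts unimportant.* Define $T_x:L^2(\tilde P_x)\to L^2(P_x)$ by $T_xv=(1-\delta)v+\delta\int v\,dP_{Q^\circ,x}$. This operator preserves constants and means. If $v$ has mean zero under $\tilde P_x$, then
$$\|T_xv\|^2_{L^2(P_x)}=(1-\delta)^2\operatorname{Var}_{P_x}v\le(1-\delta)\|v\|^2_{L^2(\tilde P_x)},$$
because $\tilde P_x\ge(1-\delta)P_x$.

We have $u=(\bigotimes_xT_x)\phi$. This tensor product maps the component $\phi_F$ under $\tilde P$ to the component $u_F$ under $P$, with $\|u_F\|_2^2\le(1-\delta)^{|F|}\|\phi_F\|_2^2$. Using $k(1-\delta)^k\le1/(e\delta)$, $\phi^2\le\phi$ and (7), we obtain
$$\sum_{x\in I}\mathbb E\operatorname{Var}_xu\le\frac{2^{-6}}{e\delta}.\tag{8}$$

*Step 3: verification.* Let $H_x(Q)=\int u(Z_{I\setminus\{x\}},z_x)\,dP_{Q,x}(z_x)$. By (7), $\mathbb EH_x(Q^*)\le2^{-6}$.

For $a\ne\pi^*(x)$ we have $p_{x,a}\le u$. A wrong prediction therefore forces $H_x(Q^*)>1/2$, which has probability at most $1/32$. This proves (P1).

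Next, $p_{x,\pi^*(x)}\ge1-u$, so the prediction is correct whenever $H_x(Q)<1/2$ for all $Q\in\mathcal Q$. By the first fact and (1), simultaneously for all $Q$,
$$H_x(Q)\le H_x(Q^*)+\sqrt{\lambda\operatorname{Var}_xu}.$$
The prediction is thus correct unless $H_x(Q^*)\ge1/3$ or $\lambda\operatorname{Var}_xu\ge1/36$. For $x$ uniform in $I$, Markov's inequality together with (6) and (8) bounds this probability by
$$\frac3{64}+\frac{36\lambda}{64\,e\,\delta n}\le\frac1{16}.$$
This proves (P2). ∎

*Proof of Thm. 3.3.* The first inequality holds by definition. If all members of $\mathcal Q$ have the same greedy policy, all the failure probabilities vanish. Otherwise, apply Lemma B.2 at a context where two greedy policies differ. With $\lambda=e^{\kappa l}$, this gives
$$\eta_l(1)\ge\frac1{4\lambda}.\tag{9}$$
Take $m$ as in Lemma B.3, and let $M$ be the least power of two that is at least $(2^{15}m^2\lambda)^2$. Then
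$$m+1\le M<2^{95}\lambda^{14}\le M_l.$$
Hence $\eta_l(m+1)\le1/128$, and Lemma B.3 supplies an $m$-predictor. Run TPI with this predictor and a minimax local rule. Lemma B.1 and (9) give
$$\eta_l(\infty)\le2\eta_l(M)+\frac1{4\lambda}\le3\,\eta_l(M_l).\qquad∎$$

*Proof of Cor. 3.4.* Let $n_\star$ be the least integer $n\ge2^{34}$ with $L(n,1/128)\le(\ln n)/(6\kappa)$, or $\infty$ if there is none.

For the lower bound, (9) gives $L(n,\eta)\ge\kappa^{-1}\ln(1/(4\eta))$. This suffices when $\min\{n,n_\star\}\le2^{34}$. Otherwise put $n'=\min\{n,n_\star-1\}\ge2^{34}$. By the minimality of $n_\star$,
$$L(n,\eta)\ge L(n',1/128)>\frac{\ln n'}{6\kappa}.$$
Averaging the two bounds proves the claim.

For the upper bound, (2) gives $L(n,\eta)\le\lceil R^2U^{-2}\ln(Kn/\eta)\rceil$. This suffices when $n\le n_\star$.

If $n>n_\star$, let $l_0=L(n_\star,1/128)$. Then $e^{3\kappa l_0}\le\sqrt{n_\star}$, so the block size in Lemma B.3 satisfies $m+1\le2^{17}\sqrt{n_\star}\le n_\star$. We obtain an $m$-predictor that uses only
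$$l_0\le\lceil R^2U^{-2}\ln(128Kn_\star)\rceil$$
labels per cell. Run TPI with the tabular local rule and with $M$ the least power of two that is at least $(2^{14}m^2/\eta)^2$. By Lemma B.1 and (2), it fails with probability at most $\eta$ once
$$l\ge\max\{l_0,\ R^2U^{-2}\ln(4KM/\eta)\}.$$
The right side is $O(R^2U^{-2}\ln(Kn_\star/\eta))$. ∎

**Intuitive Analysis.** Among many more than $e^{\kappa l}$ contexts, some will show misleading data by chance. A rule that gets all of them right must be correcting those contexts from the others. Lemma B.3 turns this ability into a predictor, and Lemma B.1 extends it to any number of contexts.
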